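\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Rock-paper-scissors with a mate-finding Allee term: the region of oscillations under moderate selection and the number of cycles under strong selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cyclically symmetric rock-paper-scissors game, with win $w$ and loss $l$, when the fitness contains a term for mate finding and crowding. Kuperman obtained the local bifurcations of this model and proposed, on numerical grounds, a global diagram with five regions. For all $w+l\ge2$, which includes his normalization, we prove that periodic orbits exist in precisely the regions that he proposed. Elsewhere the nonconstant interior orbits converge either all to the symmetric state or all to the boundary. In the zero-sum game with $w=l\ge1$ there is at most one periodic orbit, and it is hyperbolic and unstable. When the mate-finding constant is bounded away from zero and the payoffs are large enough, we obtain the exact count in every region: at most two limit cycles, and a unique attracting one where both the symmetric state and the boundary repel. We do not compute the required payoff scale, and the exact count for $w\ne l$ at moderate payoffs remains open.
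\end{abstract}

\maketitle

\section{Introduction}

With three strategies and a linear fitness, the replicator equation~\cite{TJ,HS} has no limit cycles~\cite{Zeeman,Hofbauer}. In rock-paper-scissors (RPS) they appear once mutations~\cite{Mobilia,TS} or triadic interactions~\cite{GW} are added. A Hopf bifurcation detects such cycles while they are small. It does not tell us how many there are, or for which parameters there are none.

Our starting point is the work of Kuperman~\cite{K}, who added to the payoff of each strategy a demographic rate with a mate-finding constant $a>0$. For RPS with asymmetry $\delta=w-l$ he showed that the symmetric state, or center, is a stable focus above the curve
\begin{equation}
\delta_H(a)=\frac{2(3a-1)}{(1+3a)^2}
\end{equation}
and an unstable one below it, with a Bautin point at $a=2/3$. He derived a stability criterion for the heteroclinic cycle on the boundary. He also proved that a periodic orbit exists when the center and the boundary both attract (region II, $\delta_H<\delta<0$) or both repel (region IV, $0<\delta<\delta_H$).

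The rest of his diagram, drawn for $w+l=2$, is numerical. This includes the global stability of the center (region I), the convergence to the boundary (region V), the extent of the region with two cycles (region III), and the three regimes of the zero-sum game. No upper bound on the number of cycles was proved, and uniqueness in region IV was explicitly left open. We know of no later work on these questions.

In this work we prove the global diagram for $w+l\ge2$, except that we count the cycles exactly only in the zero-sum game and under strong selection. We use classical tools: Dulac functions that are powers of $x_1x_2x_3$~\cite{HS}, rotated vector fields~\cite{Duff}, and the Picard-Fuchs and Riccati equations of Abelian integrals~\cite{CL}. Such integrals also underlie the uniqueness theorem for the $1{:}3$ resonance~\cite{Horozov,CLW}, which has the same symmetry.

We first decompose the vector field (Sec.~\ref{sec:model}) and obtain three Dulac identities (Sec.~\ref{sec:general}). We then classify the zero-sum game for $w=l\ge1$ (Sec.~\ref{sec:zero}) and determine where periodic orbits exist for $w+l\ge2$ (Sec.~\ref{sec:diagram}). Next we count them for $a\ge a_0>0$ and large $a(w+l)$ (Sec.~\ref{sec:strong}). Finally, we transfer the results to shared crowding (Sec.~\ref{sec:shared}).

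\section{Model}
\label{sec:model}

On the simplex $x_1+x_2+x_3=1$, with cyclic indices, the model of Ref.~\cite{K} is
\begin{equation}
\dot x_i=x_i\Big(f_i-\sum_jx_jf_j\Big),\qquad f_i=\varphi_a(x_i)+wx_{i-1}-lx_{i+1},\qquad\varphi_a(u)=\frac{u(1-u)}{u+a}.
\label{eq:model}
\end{equation}
We call this vector field $X$ and write $Xf$ for the derivative of $f$ along it. We set
\[
\omega=\frac{w+l}2,\qquad\gamma=1+\frac\delta2,\qquad k=a(1+a).
\]
\emph{Throughout the paper $a,w,l>0$ and $\omega\ge1$.} When we vary $\delta$ we keep $\omega$ fixed.

We use the polynomials
\begin{gather*}
P=x_1x_2+x_2x_3+x_3x_1,\qquad V=x_1x_2x_3,\qquad\Delta=(x_1-x_2)(x_1-x_3)(x_2-x_3),\\
Q=1-3P,\qquad N=P-9V,\qquad J=P-6P^2+9V,\qquad E=\prod_i(x_i+a)=a(k+P)+V.
\end{gather*}
Here $Q$ is proportional to the squared distance to the center, and $N=\sum_ix_i(x_{i-1}-x_{i+1})^2$ vanishes only at the center and the vertices. Besides $3V\le P^2$, we have
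\begin{equation}
|\Delta|\le N,\qquad\Delta^2\le Q(P^2-3V),\qquad|\Delta|\le\tfrac1{10},\qquad|\Delta|\le\tfrac14Q.
\label{eq:ineq}
\end{equation}
The first bound follows from $N\pm\Delta=2(\sum_ix_i^2x_{i\pm1}-3V)\ge0$. The second then follows from $3\Delta^2+N^2=4Q(P^2-3V)$. For the last two, $|\Delta|$ and $|\Delta|/Q$ grow along rays from the center, so we only need to check the edges. There $|\Delta|=q(1-q^2)/4$ and $Q=(1+3q^2)/4$ with $0\le q\le1$, and both bounds are elementary.

We take divergences with respect to the area $\dd x_1\dd x_2/V$. The fields
\[
H_i=x_i(x_{i-1}-x_{i+1}),\qquad G_i=x_i\Big(\sum_jx_j^2-x_i\Big),\qquad R_i=x_i-\tfrac13
\]
act as follows:
\begin{equation}
\begin{array}{c|cccc}
Y&YP&Y\ln V&Y\Delta&\dv Y\\\hline
H&\Delta&0&J&0\\
G&\ P-4P^2+3V\ &2Q&\ (1-6P)\Delta\ &-2P\\
VR&-2QV/3&-N/3&3V\Delta&2V
\end{array}
\label{eq:table}
\end{equation}

Since $\varphi_a(u)=1+a-u-k/(u+a)$, we have $X=\omega H+Z$, where $Z$ is the replicator field with fitness $\psi(x_i)=-\gamma x_i-k/(x_i+a)$. Consequently
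\begin{equation}
F:=X\ln V=\sum_i(1-3x_i)\psi(x_i),\qquad\dv X=\sum_ix_i(1-x_i)\psi'(x_i).
\label{eq:sums}
\end{equation}
The relation $E/(x_i+a)=V/x_i+a(1-x_i)+a^2$ gives
\[
Z=\nu G+\frac{3kV}ER,\qquad\nu=\gamma-\frac{ak}E.
\]
With $U=k(a+P)-\gamma E$, Eq.~\eqref{eq:table} then yields
\begin{equation}
F=2\nu Q-\frac{kN}E=\frac{kJ-2QU}E,\qquad Z\Big(\frac\Delta V\Big)=\frac UE\,\frac\Delta V.
\label{eq:F}
\end{equation}

We need one more identity. Let $u_i=1/(x_i+a)$, $d_i=x_{i-1}-x_{i+1}$, and $\tau=H\ln E=a\Delta/E=\sum_ix_id_iu_i$. From $x_id_i^2=x_i(1-x_i)^2-4V$ and $x_iHd_i=2V-x_i^2(1-x_i)$ we obtain
\begin{equation}
\dv X-H\tau=-\delta P+2V\sum_i(2au_i^2-u_i)=-\delta P+\frac{2aV\mathcal M}{E^2},
\label{eq:tau}
\end{equation}
where
\[
\mathcal M=a^2(2+3k)+(a-4a^2)P+P^2-\frac Va\,(P+6a+15a^2).
\]

\section{General properties}
\label{sec:general}

\subsection{Rotation and permanence}

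In the coordinates $(x_1,x_2)$ we have $\det(H,Y)=YV$ for every field $Y$, and $\det(R,G)=\Delta/3$. Therefore
\begin{equation}
\det(X,G)=V\Big(2\omega Q+\frac{k\Delta}E\Big),\qquad3\det(R,X)=\omega N+\nu\Delta.
\label{eq:det}
\end{equation}
Equation~\eqref{eq:ineq} implies $|\Delta|\le2PQ$: we use the last bound if $P\ge1/8$ and the first otherwise. Since $E>kP$,
\begin{equation}
k|\Delta|/E<2Q\le2\omega Q\qquad\text{away from the center.}
\label{eq:rot}
\end{equation}
The center is thus the only interior equilibrium, and every periodic orbit surrounds it.

Moreover, $G$ is transversal to every periodic orbit. It points inward, because $G\ln V=2Q$ makes its interior orbits converge to the center. Since $\partial_\delta X=G/2$, we obtain a \emph{comparison principle}: a periodic orbit for the asymmetry $\delta'$ is crossed outward by the flow for every $\delta<\delta'$.

For $\delta>0$ the system is \emph{permanent}, that is, all interior orbits end in a fixed compact subset of the interior. Every boundary orbit converges to an equilibrium. By the theorem on average Lyapunov functions~\cite[Sec.~12.2]{HS}, it then suffices that $X\ln V>0$ at all boundary equilibria. At the vertices $F=\delta$. At any other boundary equilibrium $\nu>0$ and $\nu|\Delta|=\omega P$, so that $F|\Delta|/P=2\omega Q-k|\Delta|/E>0$.

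\subsection{Return map}
\label{sec:return}

Suppose that $|\nu|<\omega$ on the simplex. This holds for all $\delta\le0$, since $\delta/2\le\nu<\gamma$. By Eqs.~\eqref{eq:ineq} and \eqref{eq:det}, the polar angle $\theta$ around the center satisfies $\dot\theta\ge cN/Q$ for some $c>0$. The boundary is then a heteroclinic cycle of three saddles, and every nonconstant interior orbit turns around the center forever.

We parametrize the segment from the midpoint of an edge to the center by $h=V\in(0,1/27)$. Let $d(h,\delta)$ be the increment of $\ln V$ in one turn that starts there. Its zeros are the periodic orbits, and its sign determines the fate of all other orbits. By Eqs.~\eqref{eq:det} and \eqref{eq:rot}, the slope $\dd r/\dd\theta$ in polar coordinates has a negative derivative with respect to $\delta$. Hence $\partial_\delta d>0$.

Near the boundary $N\ge P/2$. As $h\to0$, the integral $\int P\,\dd t$ over one turn therefore stays bounded, while the duration of the turn diverges. Since $F=\delta+O(P)$, for $\delta\ne0$ and small $h$ the sign of $d$ is that of $\delta$. For $\delta=0$ the ratio $F/\dot\theta$ is bounded, and dominated convergence gives $d\to3\mathcal I(a)$. Here $\mathcal I$ is the integral of $F$ along an edge, introduced in Ref.~\cite{K}:
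\begin{equation}
\mathcal I(a)=\int_0^1\frac{1-a-6P}{(k+P)(\omega+\tau)}\,\dd u,\qquad P=u(1-u),\quad\tau=\frac{(1-2u)P}{k+P}.
\label{eq:I}
\end{equation}

\subsection{Dulac functions}
\label{sec:dulac}

The divergence of $V^{-c}X$ has the sign of $\dv X-cF$. This quantity does not depend on $\omega$, and its derivative with respect to $\delta$ is $-P-cQ$. From Eq.~\eqref{eq:sums} we find
\begin{align}
\dv X-F&=-\sum_ix_i^2\Big[\delta-\frac14+\frac{(3x_i+a-2)^2}{4(x_i+a)^2}\Big],\label{eq:D1}\\
\dv X-\tfrac23F&=\sum_i\frac{x_i(1-x_i)}{(x_i+a)^2}\Big[\Big(x_i-\frac13\Big)^2+\frac{3a-1}9\Big]\qquad(\delta=0).\label{eq:D2}
\end{align}
On the Hopf curve we set $\beta=1/(1+3a)$ and $s_i=\beta(3x_i-1)\in[-\beta,2\beta]$. There $\psi=-3k\beta s^2/(1+s)$ up to a constant. Using $\sum_is_i=0$, we obtain for every real $e$
\begin{equation}
\dv X-\frac{1+e}3F=k\sum_i\frac{s_i^2}{(1+s_i)^2}\big[2\beta(3\beta-1)+(1-\beta+4\beta^2-e)s_i-es_i^2\big]\qquad(\delta=\delta_H).
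\label{eq:D3}
\end{equation}

We apply Green's theorem to the region enclosed by one turn of an orbit and a radial segment. A divergence that is positive almost everywhere makes the turn end farther out, and a negative one makes it end farther in. Either sign excludes closed orbits. Four consequences follow.

(a) \emph{For $\delta\le\min(0,\delta_H)$ all nonconstant interior orbits converge to the boundary.} For $a\ge1/3$ we use Eq.~\eqref{eq:D2}. For $a\le1/3$ we have $\beta\ge1/2$, and we take $e=1$ in Eq.~\eqref{eq:D3}. The bracket is concave, with nonnegative end values $2\beta(1-\beta)(2\beta-1)$ and $2\beta(4\beta^2-1)$. In both cases $d<0$ for all $h$.

(b) \emph{For $\delta\ge1/4$ there are no periodic orbits}, by Eq.~\eqref{eq:D1}.

(c) \emph{For $a\ge2/3$ and $\delta\ge\delta_H$ there are no periodic orbits, and the center is asymptotically stable.} Here $\beta\le1/3$. With $e=1-\beta+4\beta^2>0$ the bracket in Eq.~\eqref{eq:D3} is negative for $s_i\ne0$.

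(d) \emph{For $a<2/3$ and $\delta=\delta_H$ the orbits near the center spiral outward}, since the bracket is positive near $s_i=0$. This is the subcriticality found in Ref.~\cite{K}.

\section{Zero-sum game}
\label{sec:zero}

\begin{theorem}\label{th:zero}
Let $w=l\ge1$. The integral $\mathcal I$ has exactly one positive zero $a_h$, and $1/50<a_h<1/3$.
\begin{enumerate}
\item For $a\le a_h$ the center attracts all interior orbits.
\item For $a_h<a<1/3$ there is exactly one periodic orbit. It is hyperbolic and unstable. The orbits inside it converge to the center, and those outside it to the boundary.
\item For $a\ge1/3$ all nonconstant interior orbits converge to the boundary.
\end{enumerate}
\end{theorem}

The main step is to show that for $a<1/3$ every periodic orbit has a positive exponent $\oint\dv X\,\dd t$. We first confine the periodic orbits. We then correct the divergence by a total derivative, so that it becomes positive where they lie. In this section $U=a^2P-V$.

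\subsection{Location of the periodic orbits}

Let $P_+(V)=(1+\sqrt{1+216V})/12$ be the positive root of $J$, so that $(P_+-P)J\ge0$. We define
\[
E_0(V)=a\big(k+P_+(V)\big)+V,\qquad\mathcal L=\omega g(V)-\frac{k\Delta}V,\qquad g'(V)=\frac{E_0(V)}{V^2}.
\]
Equation~\eqref{eq:F} gives
\begin{equation}
EV\,X\mathcal L=\omega ka\,(P_+-P)J-U\,(2\omega QE_0+k\Delta).
\end{equation}
The last factor is positive away from the center, because $2E_0\ge2a(k+1/6)>k/4$. At the point $\x^*$ of a periodic orbit where $\mathcal L$ is largest, we therefore have $U\ge0$, that is, $V^*\le a^2P^*$.

Let $\sigma=k/E_0(0)=6(1+a)/(1+6k)$, and choose $h_0>0$ such that
\begin{equation}
a^2P\le h_0(1-\sigma|\Delta|)\quad\text{on the simplex.}
\label{eq:h0}
\end{equation}
Since $E_0$ increases, $g(h_0)-g(V^*)\ge E_0(0)(1/V^*-1/h_0)\ge k|\Delta^*|/V^*$. Thus $\mathcal L\le\omega g(h_0)$ on the whole orbit. At its points with $V>h_0$ this gives $E_0(h_0)(1/h_0-1/V)\le k|\Delta|/V$. Every periodic orbit therefore lies in the set
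\begin{equation}
V\le h_0\Big(1+\frac{k|\Delta|}{E_0(h_0)}\Big).
\label{eq:loc}
\end{equation}

\subsection{Instability and uniqueness}

We have $EZ=k(PG+3VR)-UG$, and by Eq.~\eqref{eq:table} the field $(PG+3VR)/V$ has zero divergence. Together with Eq.~\eqref{eq:F}, this gives
\begin{align*}
E\,[\dv X-Z\ln(V/E)]&=(2-4P)U-GU=a^2(P-3V)-2PV,\\
E\,[\tau\dv X-Z\tau]&=\tau V(1-2P-3a^2).
\end{align*}
Let $c_a=(1-3a)(1+a)$ and $\Psi=\omega+\tau-c_aV/(\omega E)$. The function $\Psi$ is positive, since $|\Delta|\le P$ and $c_a<1$. With Eq.~\eqref{eq:tau} we obtain
\begin{equation}
\dv X-X\ln\Psi=\frac{2aV}{E^2\Psi}\Big\{\omega\mathcal M+(a-P)\Delta-\frac{c_a}{2a\omega}\big[a^2(P-3V)-2PV\big]\Big\}.
\label{eq:Psi}
\end{equation}
For $a<1/3$ and a suitable $h_0$, the expression in braces is positive on the set \eqref{eq:loc} (Appendix~\ref{app:ineq}). Every periodic orbit is then hyperbolic and unstable. Thus $\partial_hd>0$ at each zero of $d$, and there is at most one.

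On an edge the right side of Eq.~\eqref{eq:Psi} vanishes, and $\Psi=\omega$ at both ends. Hence $\int\dv X\,\dd t=0$ along the edge, and Eq.~\eqref{eq:D2} gives $\mathcal I<0$ for $a\ge1/3$. In Appendix~\ref{app:het} we show that $\mathcal I>0$ for $a\le1/50$ and that $\mathcal I'<0$ at every zero. This proves the statement about $a_h$.

For $a<1/3$ the center is stable, so $d>0$ near it. If $a>a_h$, then $d<0$ near the boundary, and $d$ has exactly one zero. If $a<a_h$, then $d>0$ at both ends, and $d$ has none. At $a=a_h$ it has none either, because a hyperbolic cycle would persist for slightly smaller $a$. The case $a\ge1/3$ is (a) of Sec.~\ref{sec:dulac}. This proves Theorem~\ref{th:zero}.

\section{Bifurcation diagram}
\label{sec:diagram}

\begin{theorem}\label{th:diagram}
Fix $w+l\ge2$, and let $a_h$ be the threshold of the zero-sum game with this value of $w+l$. There is a function $\delta_F$ on $(a_h,2/3)$, with $\max(0,\delta_H)<\delta_F<1/4$, such that Eq.~\eqref{eq:model} has a periodic orbit if and only if
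\begin{equation}
\begin{array}{ll}
\delta_H<\delta<0&\text{for }a\le a_h,\\
\min(0,\delta_H)<\delta\le\delta_F\quad&\text{for }a_h<a<2/3,\\
0<\delta<\delta_H&\text{for }a\ge2/3.
\end{array}
\label{eq:range}
\end{equation}
Above these intervals the center attracts all interior orbits (region I). Below them all nonconstant interior orbits converge to the boundary (region V). For $a_h<a<2/3$ and $\max(0,\delta_H)<\delta<\delta_F$ there are at least two periodic orbits (region III).
\end{theorem}

Region V is (a) of Sec.~\ref{sec:dulac}. In regions II and IV existence follows as in Ref.~\cite{K}. In the first $d$ changes sign, and in the second the system is permanent with a repelling center.

For $a\ge2/3$ and $\delta\ge\delta_H$ there are no periodic orbits, by (c). For $a\le a_h$ there are none with $\delta>0$. Otherwise the zero-sum flow would cross one outward, in contradiction with Theorem~\ref{th:zero}.

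Now let $a_h<a<2/3$. There is a periodic orbit for some $\delta>\max(0,\delta_H)$. For $a<1/3$ it is the continuation of the hyperbolic cycle of Theorem~\ref{th:zero}. For $a\ge1/3$ we use (d). If we raise $\delta$ slightly above $\delta_H$, a given small turn still ends farther out, while the center has become stable, and a periodic orbit lies in between.

Let $\delta_F$ be the supremum of the values of $\delta$ that have a periodic orbit. By (b), $\delta_F\le1/4$. For $0<\delta<\delta_F$ the comparison principle provides a closed curve that the flow crosses outward. Permanence and the Poincar\'e-Bendixson theorem give a periodic orbit outside this curve. If also $\delta>\delta_H$, the same theorem in reverse time gives a second one inside it.

To include the endpoint, we fix $\delta_0$ in region III. Its periodic orbits lie in a compact annulus without equilibria, by permanence and the stability of the center. As we just saw, every periodic orbit with $\delta>\delta_0$ lies between two of them. Letting $\delta\to\delta_F$, we find an orbit for $\delta_F$ that stays in the annulus, and hence a periodic orbit. In particular $\delta_F<1/4$.

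It remains to consider the parameters above the intervals \eqref{eq:range}. The case $\delta=0$ is in Theorem~\ref{th:zero}. For $\delta>0$ the system is permanent and has no periodic orbit, so every interior limit set contains the center. The center is asymptotically stable there, and thus attracts all interior orbits. This proves Theorem~\ref{th:diagram}.

\section{Strong selection}
\label{sec:strong}

\begin{theorem}\label{th:count}
For every $a_0>0$ there is a constant $C$ with the following property. If $a\ge a_0$, $w+l\ge2$, and $a(w+l)\ge C$, then Eq.~\eqref{eq:model} has at most two periodic orbits, counted with multiplicity. More precisely:
\begin{enumerate}
\item In region III there are exactly two. Both are hyperbolic, the inner one unstable and the outer one stable.
\item At $\delta=\delta_F$ there is exactly one, of multiplicity two.
\item In the rest of the intervals \eqref{eq:range} there is exactly one, and it is hyperbolic. For $\delta\le0$ it is unstable. For $\delta>0$, in particular in region IV, it attracts all nonconstant interior orbits.
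\end{enumerate}
\end{theorem}

Since $a_h>1/50$, a single lower bound on $w+l$ gives the count for all $a>0$ and $\delta\ge0$. For $w+l=2$ the theorem applies to all sufficiently large $a$.

We set $\epsilon=1/(a\omega)$, $\alpha=1/a$, and $\mu=a\delta$. Then $X/\omega=H+\epsilon\,aZ$, where $aZ$ is the replicator field with fitness $x(1-x)/(1+\alpha x)-\mu x/2$. It depends analytically on $(\alpha,\mu)$ in the compact rectangle $0\le\alpha\le1/a_0$, $|\mu|\le1$. At $\alpha=0$ we understand $aZ$, $aF$, $a\nu$, and $a\tau$ as their analytic extensions. By Theorem~\ref{th:diagram}, periodic orbits require $|\mu|<1$ and $\gamma>0$.

\subsection{Averaged equation}

The orbits of $H$ are the ovals $V=h$. With the time of $H$ we define
\[
T(h)=\oint\dd t,\qquad K(h)=\oint P\,\dd t,\qquad I(h)=\oint aF\,\dd t.
\]
These functions are analytic on $(0,1/27]$, and $I(1/27)=0$.

\begin{lemma}\label{lem:abel}
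Let $\alpha\ge0$ and $\gamma\ge0$. Then $I$ has at most three zeros in $(0,1/27]$, counted with multiplicity. If it has three, then $I>0$ for small $h$.
\end{lemma}

Green's theorem gives $h\frac{\dd}{\dd h}\oint Y\ln V\,\dd t=\oint\dv Y\,\dd t$ for any field $Y$. For $Y=G$ and $Y=VR$ this reads $hT'-3hK'=-K$ and $K'-9hT'=3T$. The ratio $z=hT/K$ therefore satisfies
\begin{equation}
h(1-27h)z'=z-9hz-h-3z^2.
\label{eq:ric}
\end{equation}
From $P\ge\sqrt{3h}$ we get $z\to0$ as $h\to0$. At $h=1/27$ we have $z=1/9$, and two differentiations of Eq.~\eqref{eq:ric} give $z'=2$ and $z''=-24$ there.

We claim that $z''<0$ everywhere. Otherwise let $h_1$ be its largest zero and $L(h)$ the tangent to $z$ at $h_1$. Then
\[
\pi(h)=L-9hL-h-3L^2-h(1-27h)L'
\]
has degree at most two and a multiple root at $h_1$, so it is a multiple of $(h-h_1)^2$. Concavity on $[h_1,1/27]$ gives $z'(h_1)\ge2$, and hence $L(0)<z(h_1)<1/9$. Equation~\eqref{eq:ric} gives
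\[
L(0)=h_1+\frac{3[z(h_1)-3h_1]^2}{1-27h_1}>0.
\]
Thus $\pi(0)=L(0)[1-3L(0)]>0$, and so $\pi(1/27)>0$. But $\pi(1/27)=-3[L(1/27)-1/9]^2$. This contradiction proves the claim.

A first-order operator removes the poles from $I$. With $m=a(1+a)^2$,
\begin{equation}
(m+4V)\dv X+2VF-mH\tau=(4\gamma+6k)V-(\delta m+20\gamma V)P.
\end{equation}
Indeed, by Eqs.~\eqref{eq:sums} and \eqref{eq:tau} the terms that contain $u_i$ add up to
\[
kV\sum_i\big\{4[x_i(1-x_i)+k]u_i^2-2(2+a-3x_i)u_i\big\},
\]
and each summand equals $2$. Integrating over an oval and dividing by $a^2$, we find
\begin{equation}
\frac{h\sqrt n}K\,\big(\sqrt n\,I\big)'=(6+6\alpha+4\gamma\alpha^2)\,z-20\gamma\alpha^2h-\mu(1+\alpha)^2,\qquad n=(1+\alpha)^2+4\alpha^3h.
\end{equation}
The right side has a negative second derivative, and so at most two zeros. By Rolle's theorem $I$ has at most three. If $I$ has three, the right side has two, and by concavity its limit at $h=0$ is negative. Then $\mu>0$. By Sec.~\ref{sec:return}, $I=\mu T+O(K)\to+\infty$ as $h\to0$. This proves Lemma~\ref{lem:abel}.

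\subsection{Number of cycles}

For small $\epsilon$ we have $|\nu|/\omega=\epsilon|a\nu|<1$, so the return map exists on the whole rectangle. The function $d/\epsilon$ is analytic and equals $I$ at $\epsilon=0$. This alone does not bound the number of cycles, since near a polycycle there may be cycles that the Abelian integral does not detect~\cite{DR}. In Appendix~\ref{app:double} we prove the following statement, which is uniform in $h$.

\begin{lemma}\label{lem:double}
There is $\epsilon_0>0$, depending only on $a_0$, such that for $0<\epsilon<\epsilon_0$ and all $h\in(0,1/27)$ the conditions $d=\partial_hd=0$ imply $\partial_h^2d>0$.
\end{lemma}

We fix $a$ and $\omega$. By Theorem~\ref{th:diagram}, $d<0$ at $\mu=-1$ and $d>0$ at $\mu=1$. Since $\partial_\delta d>0$, the equation $d=0$ defines an analytic function $\delta=\hat\delta(h)$ on $(0,1/27)$. The signs of $d$ near the two ends show that $\hat\delta\to0$ at the boundary and $\hat\delta\to\delta_H$ at the center. The cycle through $h$ is hyperbolic and stable if $\hat\delta'(h)>0$, and hyperbolic and unstable if $\hat\delta'(h)<0$.

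By Lemma~\ref{lem:double}, every critical point of $\hat\delta$ is a nondegenerate maximum, so there is at most one. The range of $\hat\delta$ is the interval \eqref{eq:range}. Hence $\hat\delta'<0$ throughout for $a\le a_h$, and $\hat\delta'>0$ throughout for $a\ge2/3$. For $a_h<a<2/3$ the function rises from $0$ to $\delta_F$ and then falls to $\delta_H$. Counting the solutions of $\hat\delta(h)=\delta$ proves Theorem~\ref{th:count}.

\section{Shared crowding}
\label{sec:shared}

Reference~\cite{K} also considers a total density $\rho\in(0,1]$ and a weight $\kappa\in[0,1]$ of the type-specific crowding. With $\tilde a=a/\rho$, its demographic term can be written as
\[
\frac{x\,[1-\rho+\kappa\rho(1-x)]}{x+\tilde a}=\lambda\varphi_{\tilde a}(x)+\eta x,\qquad\eta=\frac{1-\rho}{1+\tilde a},\quad\lambda=\kappa\rho+\eta\le1.
\]
For $\lambda>0$ we rescale time and recover Eq.~\eqref{eq:model} with constant $\tilde a$, win $(w-\eta)/\lambda$, and loss $(l+\eta)/\lambda$. If $w>\eta$ and $w+l\ge2$, the new payoffs satisfy our standing assumptions. The three theorems then apply, with their hypotheses read in the new parameters.

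For $\kappa=0$, $\rho=1/2$, and $a=0.3$, the simulations of Ref.~\cite{K} show the sequence V, IV, I as $\delta$ grows. Here $\tilde a=0.6$ lies in $(1/3,2/3)$. By Theorem~\ref{th:diagram} there is in addition a window of region III, with at least two cycles, between IV and I.

\section{Discussion}

For $w+l\ge2$ we have shown that the five regions proposed in Ref.~\cite{K} describe exactly where oscillations occur. Region III extends from $a_h$ to the Bautin value $2/3$, and no oscillation survives once wins exceed losses by $1/4$. This last bound is sharp, since $\delta_H(1)=1/4$. For $w=l\ge1$, and under the hypotheses of Theorem~\ref{th:count}, the number and the stability of all cycles are determined.

The results have limits. The constant in Theorem~\ref{th:count} comes from a compactness argument, and we have not estimated it. For $w+l=2$ and moderate $a$ we have therefore not proved uniqueness in regions II and IV, nor that region III has only two cycles. We have not treated $w+l<2$, payoffs without cyclic symmetry, or a free total density.

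\appendix

\section{Positivity of the exponent}
\label{app:ineq}

Let $\delta=0$ and $a<1/3$. We put $p=P/a$, $v=V/a^2$, and $D=|\Delta|/a$, so that
\[
3v\le p^2,\qquad D^2\le Q(p^2-3v),\qquad Q=1-3ap\in[0,1],\qquad aD\le\tfrac1{10}.
\]

For $a\ge1/10$ we have $\sigma\le4$. Since $3P+4|\Delta|\le1$, the value $h_0=a^2/3$ satisfies Eq.~\eqref{eq:h0}. Also $P_+(h_0)\ge a$, which gives $E_0(h_0)\ge a^2(7/3+a)\ge2ak$. Equation~\eqref{eq:loc} then implies
\begin{equation}
v\le\tfrac13+\tfrac16D.
\label{eq:v1}
\end{equation}

For $a<1/10$ let $y=a\sigma=6k/(1+6k)<2/5$, so that $\sigma\le6-5y$. A convex combination of $3P+4|\Delta|\le1$ and $10|\Delta|\le1$ gives $(2+5y/2)P+(6-5y)|\Delta|\le1$. We can therefore take $h_0=2a^2/(4+5y)$, and Eq.~\eqref{eq:loc} implies $v\le2(1+yD)/(4+5y)$. This expression is monotone in $y\in[0,2/5]$, and $yD\le3/5$. Hence
\begin{equation}
v\le\tfrac45,\qquad v\le\max\big(\tfrac12,\tfrac13+\tfrac2{15}D\big).
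\label{eq:v2}
\end{equation}

Since $\omega\ge1$, the braces in Eq.~\eqref{eq:Psi} are positive whenever
\[
S=2+3k+(1-4a)p+p^2-v(p+6+15a)-D|p-1|-\tfrac12c_a\,p\max(0,1-2v)
\]
is positive. The function $S$ decreases with $v$. We distinguish four cases.

\emph{(i) $p\le1$.} With $v\le p^2/3$ and $D\le p$,
\[
S\ge2+3k-4ap-5ap^2-\tfrac13p^3-\tfrac12c_ap\ge\tfrac16(1-3a)(7-9a)>0.
\]

\emph{(ii) $p\ge1$, $v\le1/3$.} At $v=1/3$ the value of $S$ is
\[
(p-1)\big(p-D+\tfrac23-a\big)+(1-3a)B,\qquad B=\tfrac16(5-a)p+\tfrac23-a\ge\tfrac19(7p+3),
\]
which is positive.

\emph{(iii) $p\ge1$, $v>1/3$, $a\ge1/10$.} The previous formula and Eq.~\eqref{eq:v1} give
\begin{equation}
S\ge(p-1)\big(p+\tfrac23-a\big)+(1-3a)B-\tfrac16D(7p+15a).
\label{eq:S3}
\end{equation}
If $p\ge2$, then $a\le1/6$ and $D\le1$, and $S\ge2p/9+1/4$.

If $p\le2$, we write the first two terms of Eq.~\eqref{eq:S3} as $A(p-1)+BQ$, where
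\[
A=p+\tfrac23-a+3aB\ge p+\tfrac23+\tfrac73ap.
\]
We have $D^2\le(p+1)(p-1)Q$, and $p-1$ and $Q$ do not both vanish. It thus suffices that $144AB>(p+1)(7p+15a)^2$. As $B\ge5(p+1)/9$, it suffices that $80A>(7p+15a)^2$. Using $ap\le1/3$,
\[
80A-(7p+15a)^2\ge80p+\tfrac{410}9-49p^2-25p^{-2}.
\]
The right side is concave and is positive at $p=1$ and $p=2$.

\emph{(iv) $p\ge1$, $v>1/3$, $a<1/10$.} From $D\le p-3v/(2p)$ and $c_a\le1$,
\[
S\ge2+3a+\big[2-4a-\max(v,\tfrac12)\big]p-v\Big(\frac92+\frac3{2p}+15a\Big).
\]
This bound increases with $p$ and decreases with $a$. If $v\le1/2$, we insert $a=1/10$ and $p=\sqrt{3v}$. We obtain $S\ge2.3+0.6\sqrt{3v}-6v$, which is smallest at $v=1/2$ and exceeds $0.03$ there.

If $v=1/2+\zeta$ with $\zeta>0$, Eq.~\eqref{eq:v2} gives $\zeta\le0.3$ and $D\ge5/4+15\zeta/2$. Then $a\le0.08$ and $a(15v-3)\le a(2+2D)\le0.36$. Also $p\ge\sqrt{D^2+3/2}\ge7/4+5\zeta$. Therefore
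\[
S\ge1.64+(1.18-\zeta)(1.75+5\zeta)-5.4\,(0.5+\zeta)=1.005-1.25\zeta-5\zeta^2\ge0.18.
\]

\section{Sign of the heteroclinic integral}
\label{app:het}

Averaging Eq.~\eqref{eq:I} over $u\leftrightarrow1-u$, we get
\[
\omega\mathcal I=\int_0^1(1-a-6P)\,\chi\,\dd u,\qquad\chi=\frac1{(k+P)(1-\tau^2/\omega^2)},
\]
where $\tau^2=y^2(1-4P)$ and now $y=P/(k+P)$.

Let $a\le1/50$. Where the integrand is negative, $\tau^2\le1-4P<0.35$. This set has length less than $0.6$, and on it $(6P-1+a)/(k+P)\le2.08$. It contributes less than $2$ in absolute value. The positive part exceeds
\[
2\int_0^{0.15}\frac{0.98-6u}{0.021+u}\,\dd u>2.8.
\]
Hence $\mathcal I>0$.

Let $a\ge1/50$, and define
\[
\Lambda=-\partial_k\ln\chi=\frac1{k+P}\,\frac{\omega^2+\tau^2}{\omega^2-\tau^2}.
\]
Since $\omega\ge1$, the function $\Lambda$ decreases with $P$ if $2(k+P)\,\partial_P\tau^2<1-\tau^4$. The left side of this inequality is
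\[
4y(1-y)(1-4P)-8Py\le1-\frac{8ky^2}{1-y}.
\]
Since $y^2(1-y)\le4/27<8k$, it is smaller than $1-y^4\le1-\tau^4$, as required.

Let $\Lambda_0$ be the value of $\Lambda$ at $P=(1-a)/6$. At a zero of $\mathcal I$,
\[
\omega\mathcal I'=-\int_0^1\chi\,\dd u-(1+2a)\int_0^1(1-a-6P)(\Lambda-\Lambda_0)\,\chi\,\dd u<0,
\]
because $1-a-6P$ and $\Lambda-\Lambda_0$ have the same sign.

\section{Multiple cycles}
\label{app:double}

Suppose that Lemma~\ref{lem:double} fails. Then there is a sequence of periodic orbits with $\epsilon\to0$, $\partial_hd=0$, and $\partial_h^2d\le0$. We may assume that $\alpha$ and $\mu$ converge, with $\gamma\ge0$ in the limit, and that $h\to h_*\in[0,1/27]$.

\emph{Interior limit.} If $0<h_*<1/27$, the limiting $I$ has a multiple zero at $h_*$, besides its zero at $1/27$. By Lemma~\ref{lem:abel} the former is exactly double, and $I>0$ on $(0,h_*)$. Hence $I''(h_*)>0$, a contradiction.

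\emph{Limit at the center.} On the line $\x=(\frac13-2r,\frac13+r,\frac13+r)$ we have $V=\frac1{27}-r^2-2r^3$. The function $d/\epsilon$ is analytic in $r$ and the parameters near $r=0$. For $r<0$ it describes the return to the opposite half-line. It has a multiple zero at $r=0$, and our orbit gives one more on each side.

By Lemma~\ref{lem:abel}, the limit $I(V(r))$ vanishes at $r=0$ to order at most six. By Hurwitz's theorem the order is exactly six, the three zeros are exactly double, and there are no others nearby. Now $I$ has a triple zero at $1/27$, so it is positive on $(0,1/27)$. Thus $d\ge0$ near $r=0$, and $\partial_h^2d>0$ on our orbit, a contradiction.

\emph{Limit at the boundary.} Let $h_*=0$, and use the time of $\tilde X=X/\omega$. The orbits approach the boundary uniformly, since otherwise a subsequence would converge to an oval or to the center. As in Sec.~\ref{sec:return}, $\oint P\,\dd t$ is bounded and the period $T$ diverges. Since $aF=\mu+O(P)$ has zero integral, $|\mu|T$ is bounded. Hence $\mu\to0$ and $\oint|aF|\,\dd t$ is bounded. Also $a\dv X=O(P)$. It follows that $V/h$ and $W=\exp\int_0^t\dv\tilde X\,\dd t$ tend to $1$ uniformly on the orbits.

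We first remove the linear terms of the divergence at the vertices. The linear parts of $\tilde X\Delta$ and $\tilde XP$ at a vertex tend to those of $P$ and $\Delta$, which are independent. By Eq.~\eqref{eq:tau} and cyclic symmetry, there are constants $c_1,c_2\to0$ such that
\[
\mathcal E=a\dv X-\tilde X\phi,\qquad\phi=a\tau+c_1\Delta+c_2P,
\]
vanishes together with its gradient at the vertices. The functions $\mathcal E$ converge in $C^2$ to $bV$, where $b$ is the limit of $2a^2\mathcal M/E^2$. At the vertices $b=\lim(4+6k)/(1+a)^2\ge4$.

In polar coordinates $\dot\theta$ is a positive constant times $\Theta/r^2$, with $\Theta=N+\epsilon a\nu\Delta$. On the section we use the flux coordinate $\dd\xi=-r\dot\theta\,\dd r/V$, which increases with $h$. Liouville's formula gives $\partial_\xi r=-WV/(r\dot\theta)$ at fixed $\theta$. The return map $\Pi$ thus satisfies
\[
\epsilon^{-1}\ln\Pi'(\xi)=\int_0^{2\pi}\frac{\mathcal E}{\dot\theta}\,\dd\theta+\phi(\Pi(\xi))-\phi(\xi).
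\]
We differentiate at a fixed point with $\Pi'=1$, where the last two terms contribute nothing. Since $R=r\partial_r$, the derivative $\Pi''$, and with it $\partial_h^2d$, has the sign of
\begin{equation}
\oint W\,\frac Vh\,\mathcal K\,\dd t,\qquad\mathcal K=-3\,(R+2)\frac{\mathcal E}\Theta.
\label{eq:second}
\end{equation}

Near the boundary $\Theta\ge P/4$, $\mathcal E=O(P^2)$, and $\nabla\mathcal E=O(P)$. Therefore $\mathcal K$ is bounded there and converges uniformly to
\[
-3\,(R+2)\frac{bV}N=b\Big(1-\frac{2QV}{N^2}\Big)+O(P),
\]
where we used $RV=-N/3$ and $RN=3N-2Q/3$. Since $3V\le P^2$ and $N/P\to1$ at the vertices, eventually $\mathcal K\ge1$ in fixed neighborhoods of them. The time spent outside these neighborhoods is bounded, while $T\to\infty$. The integral \eqref{eq:second} is thus eventually positive. This last contradiction proves Lemma~\ref{lem:double}.

\end{document}
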